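# Existence of Locally Welfare-Optimal Equilibria in Stopping Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking algorithms for stochastic games select an equilibrium by choosing, at each step, a Nash equilibrium of the current one-step game with maximal social welfare. Over a finite horizon this is always possible. We ask whether an exact equilibrium of this *locally optimal* kind exists over an infinite horizon, in the finite stopping games for which the algorithms are designed. For turn-based stopping games with two coalitions, we prove that one always exists, in pure history-dependent strategies. With three coalitions this fails. For concurrent stopping games, existence is $\Sigma^1_1$-complete, even with two coalitions, one non-terminal state and one non-terminating pair of actions. Every effectively analytic subset of $(0,1]$ is the set of positive welfare values of locally optimal equilibria in such a game, so these values need not form a Borel set. Existence is $\Sigma^0_1$-complete for finite-memory strategies. It is $\Pi^0_2$-complete if, in every subgame, welfare must be maximal among all subgame-perfect equilibria.

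## 1 Introduction

Concurrent stochastic games (CSGs) describe systems whose components act simultaneously, pursue their own objectives and are subject to chance. Such a game usually has many Nash equilibria (NE), so a verification tool needs a rule for selecting one. Kwiatkowska, Norman, Parker and Santos use subgame-perfect *social welfare optimal* NE (SWNE) to give meaning to the Nash formulae of the logic rPATL, first for two coalitions [9] and then for any number [10]. Their algorithm, implemented in PRISM-games, builds a normal form game from the values of the successor states and picks an NE with the largest sum of utilities.

Over a finite horizon, this produces an exact equilibrium that is welfare optimal at each step, given what is played afterwards. For infinite horizons, [10] uses $\varepsilon$-equilibria, noting that the existence of exact ones in CSGs is open. Its algorithm, however, is restricted to stopping games, and there exact subgame-perfect NE always exist. This leaves a separate question: *can the welfare selection itself be carried out consistently over an infinite horizon?* The usual limit argument does not apply, since a new and better NE can appear in the limit of a sequence of games.

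In this paper, we answer this question for finite stopping games. We call a profile a *local SWNE* if, after every path, it plays an SWNE of the one-step game defined by its own continuation.

- Every turn-based stopping game with two coalitions has a pure local SWNE (Theorem 1). A turn-based game with three coalitions and two non-terminal states can have none (Proposition 1).
- For concurrent stopping games, existence is $\Sigma^1_1$-complete, and so lies outside the arithmetical hierarchy. Hardness needs only two coalitions and one non-terminal state. The sets of welfare values are $\Sigma^1_1$, and within $(0,1]$ every $\Sigma^1_1$ set occurs (Theorem 2 and Corollary 1).
- For the same games, existence of a finite-memory local SWNE is $\Sigma^0_1$-complete (Theorem 3). One can also read "subgame-perfect SWNE" more strongly, as a best subgame-perfect NE of every subgame. Existence is then $\Pi^0_2$-complete (Theorem 4).

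All of these results concern exact equilibria.

**Related work.** Yan et al. [18] distinguish the local optimality used in PRISM-games from optimality over a whole finite horizon. They show that the former can lose arbitrarily much welfare, and that no equilibrium need be optimal in all subgames. Zinkevich, Greenwald and Littman [19] show that equilibrium value iteration can cycle in discounted games. A cycle describes a periodic equilibrium, so it does not rule out existence.

Ummels and Wojtczak [17] prove that the existence of an NE with prescribed payoffs is undecidable. Brice, Henzinger and Thejaswini [3] observe that this holds for ten-player stopping games, and solve an approximate version in exponential time. Our problem prescribes no payoffs. High undecidability is known for stochastic games with branching-time objectives [2], whereas our objectives are expected total rewards.

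In two-player turn-based games, a local SWNE breaks ties in favour of the other player. Secure equilibria break them the opposite way. They exist for bounded continuous payoffs when subgame perfection is not required [6], and subgame-perfect ones exist in two-player quantitative reachability games [4]. Our existence proof uses self-generating payoff sets [1] and a transfinite elimination in the style of [7]. The theorem of [7] assumes lower-semicontinuous real payoffs, and so does not cover lexicographic tie-breaking.

## 2 Preliminaries

The *value* of an NE of a normal form game (NFG) is its vector of expected utilities. The *welfare* of a vector is the sum of its entries. An SWNE is an NE whose value has maximal welfare.

**Definition 1 (Stopping game).** A game $\mathsf G$ consists of:

- players $1,\dots,m$, a finite set of states $S$ and an initial state $\bar s$;
- finite non-empty action sets $A_i(s)$, with $A(s)=A_1(s)\times\dots\times A_m(s)$;
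- transition probabilities $\delta(s,a)(t)$ with $\sum_t\delta(s,a)(t)\le1$, where the remaining probability is that of ending the play;
- rewards $r(s,a)\in\mathbb R^m$.

The game is *stopping* if the play ends with probability 1, from every state and under every strategy profile. It is *turn-based* if each state has an *owner* and the other players have only one action there.

Each player maximises its expected total reward. In decision problems, all data are rational. In a stopping game, the probability of surviving $n$ steps decays geometrically, uniformly over profiles (see, e.g., [3, Lemma 4]). Expected total absolute rewards are therefore bounded by a constant $C$, which is computable from rational data.

Our players are the coalitions of [10]. Under Assumption 1 of that paper, a Nash formula with until or reachability reward objectives gives a stopping game, once the state records which objectives are settled. Conversely, adding a terminal state labelled $\mathsf{done}$ turns a stopping game into an instance of

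$$\langle\!\langle 1{:}\cdots{:}m\rangle\!\rangle_{\max=?}\big(\mathtt R^{r_1}[\mathtt F\ \mathsf{done}]+\dots+\mathtt R^{r_m}[\mathtt F\ \mathsf{done}]\big).$$

In all our counterexamples and reductions, rewards are paid only when the play ends. A common affine rescaling of the final payoffs therefore turns them into probabilistic objectives.

A *path* is a finite sequence $\pi=s_0a_0s_1\cdots s_n$, starting in any state, with $\delta(s_k,a_k)(s_{k+1})>0$ for all $k<n$. A *profile* $\sigma$ gives each player a mixed action after each path. It is *pure* if it never randomises. We write $v^\sigma(\pi)$ for the vector of expected rewards collected after $\pi$. For $w\colon S\to\mathbb R^m$, let

$$Q_{s,a}(w)=r(s,a)+\sum\nolimits_{t\in S}\delta(s,a)(t)\,w(t).$$

Let $v$ map paths to $\mathbb R^m$ and let $\pi$ end in $s$. The *local game* $\mathsf N^v_\pi$ is the NFG with action profiles $A(s)$ and utilities $r(s,a)+\sum_t\delta(s,a)(t)\,v(\pi at)$. We write $\mathsf N^\sigma_\pi$ when $v=v^\sigma$.

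We use two standard consequences of stopping.

- **(F1)** If $v$ is bounded and each $v(\pi)$ is the expected utility vector of $\sigma(\pi)$ in $\mathsf N^v_\pi$, then $v=v^\sigma$.
- **(F2)** A profile $\sigma$ is a subgame-perfect NE if and only if $\sigma(\pi)$ is an NE of $\mathsf N^\sigma_\pi$ for every $\pi$.

We also use classical facts about the arithmetical and analytical hierarchies [14]. A set is $\Sigma^1_1$, or *effectively analytic*, if it is defined by an existential quantifier over $\mathbb N^{\mathbb N}$ followed by an arithmetical condition.

## 3 Locally Optimal Equilibria

**Definition 2 (Local SWNE).** A profile $\sigma$ is a *local SWNE* if $\sigma(\pi)$ is an SWNE of $\mathsf N^\sigma_\pi$ for every path $\pi$. We write $\mathit{Val}(\mathsf G)$ for the set of welfares of $v^\sigma(\bar s)$, as $\sigma$ ranges over the local SWNE.

By (F2), a local SWNE is subgame perfect. On a finite game tree, the local SWNE are exactly the possible outputs of backward induction with SWNE selection. The definition allows randomisation, unbounded memory and different choices among tied SWNE after different paths.

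Even with this freedom, existence can fail. The argument below resembles the non-existence example of Solan and Vieille [15], whose game is not stopping.

**Proposition 1.** *There is a three-player turn-based stopping game with two states that has no local SWNE.*

*Proof.* In state $s$, player 1 either quits, ending the play with rewards $(0,-4,5)$, or moves to $t$. In state $t$, player 2 either quits with rewards $(1,-1,0)$ or continues. Continuing leads to $s$ with probability $1/2$ and otherwise ends the play. All other rewards are zero.

Suppose that $\sigma$ is a local SWNE. From $s$ there is one path of each length. Let $x_n\ge0$ and $y_n\ge-1$ be the payoffs of players 1 and 2 from the $n$th visit to $t$.

If $x_{n+1}>0$, then player 1 moves to $t$ with certainty at the $(n{+}1)$th visit to $s$. At the $n$th visit to $t$, continuing then gives player 2 the payoff $y_{n+1}/2>-1$. So player 2 continues with certainty, and $x_n>0$.

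If player 2 quits with positive probability at visit $n$, then $x_n>0$. By downward induction, it does not do so at any earlier visit. There is thus at most one such visit.

At all sufficiently late visits to $s$, both actions therefore give player 1 the payoff $0$. Quitting has welfare $1$ and moving has welfare at most $1/2$, so player 1 quits. But then continuing at a late visit to $t$ gives player 2 the payoff $-2<-1$, a contradiction. ∎

## 4 Turn-based Games with Two Coalitions

We now show that the third player in Proposition 1 is necessary. Throughout this section, games are turn-based, stopping and have two players.

Let $\preceq_s$ be the lexicographic order on $\mathbb R^2$ that compares the coordinate of the owner of $s$ first. A pure action is an SWNE of a local game at $s$ exactly when its utility vector is $\preceq_s$-greatest.

A *family* $K$ assigns a set $K(s)\subseteq\mathbb R^2$ to each state. It is *full* if all these sets are non-empty. We write $w\in K$ if $w(s)\in K(s)$ for all $s$. Define

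$$B(K)(s)=\Big\{\max_{a\in A(s)}Q_{s,a}(w_a)\ \Big|\ w_a\in K\text{ for each }a\in A(s)\Big\},$$

where the maximum is taken in $\preceq_s$. The operator $B$ is monotone and preserves fullness.

**Lemma 1.** *If some bounded full family $W$ satisfies $W\subseteq B(W)$, then there is a pure local SWNE.*

*Proof.* Label each one-state path $s$ with an element of $W(s)$. Suppose that $\pi$ ends in $s$ and has label $z\in W(s)$. Write $z=\max_aQ_{s,a}(w_a)$ with $w_a\in W$. Play a maximising action after $\pi$, and label each extension $\pi at$ with $w_a(t)$. By (F1), the labels are the payoffs of the resulting profile. ∎

**A minimal counterexample.** Suppose that some game has no pure local SWNE. Fix one, $\mathsf G$, with the fewest state-action pairs. Its *graph* has an edge from $s$ to $t$ if $\delta(s,a)(t)>0$ for some $a$.

This graph is strongly connected. Otherwise, some non-empty proper subset $S'$ of $S$ has no outgoing edge, and the game on $S'$ has a pure local SWNE $\sigma'$. In the game on $S\setminus S'$, let entering $t\in S'$ end the play with additional reward $v^{\sigma'}(t)$. This game also has a pure local SWNE. Following it until $S'$ is entered, and then starting $\sigma'$, gives one for $\mathsf G$.

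Let $K_0(s)$ be the set of payoff vectors of pure profiles from $s$. Then

$$K_0(s)=\{Q_{s,a}(w)\mid a\in A(s),\ w\in K_0\},\tag{1}$$

so $B(K_0)\subseteq K_0$. Put $K_{\alpha+1}=B(K_\alpha)$ and take intersections at limit ordinals. This sequence decreases, and by Lemma 1 it cannot stabilise at a full family. Let $\lambda$ be least such that $K_\lambda$ is not full. Since $B$ preserves fullness, $\lambda$ is a limit ordinal.

Say that $z\in\mathbb R^2$ *covers* $(s,a)$ if, for every $\alpha<\lambda$, there is $w\in K_\alpha$ with $Q_{s,a}(w)\preceq_s z$. The witness $w$ may depend on $\alpha$.

**Lemma 2.** *There is no full family $W\subseteq K_0$ such that, for all $s$ and all $z\in W(s)$:*

1. *$z=Q_{s,a}(w)$ for some $a\in A(s)$ and $w\in W$;*
2. *for each $b\in A(s)$, either $z$ covers $(s,b)$, or $Q_{s,b}(w')\preceq_s z$ for some $w'\in W$.*

*Proof.* If $W\subseteq K_\alpha$ with $\alpha<\lambda$, the two conditions give $W\subseteq B(K_\alpha)=K_{\alpha+1}$. By transfinite induction $W\subseteq K_\lambda$, which is not full. ∎

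Writing $\mathrm{cl}$ for closure, let

$$L(s)=\bigcap\nolimits_{\alpha<\lambda}\mathrm{cl}\,K_\alpha(s),\qquad U(s)=L(s)+[0,\infty)^2.$$

Each $L(s)$ is non-empty and compact, so each $U(s)$ is closed. Call $a\in A(s)$ *safe* if $Q_{s,a}(p)\in U(s)$ for all $p\in L$. The next lemma allows unsafe actions to be discarded. Part (b) depends on there being two players and on the direction in which ties are broken.

**Lemma 3.**

*(a) Every state has a safe action.*

*(b) If $a\in A(s)$ is not safe, then every $z\in U(s)$ covers $(s,a)$.*

*(c) A pure profile that uses only safe actions has its payoff vector from $s$ in $U(s)$.*

*Proof.* (a) Otherwise, for each $a\in A(s)$ there is $p_a\in L$ with $Q_{s,a}(p_a)\notin L(s)$. As $A(s)$ is finite, there is $\alpha<\lambda$ such that none of these vectors is in $\mathrm{cl}\,K_\alpha(s)$. Choose each $w_a\in K_\alpha$ so close to $p_a$ that $Q_{s,a}(w_a)\notin K_\alpha(s)$. The greatest of the vectors $Q_{s,a}(w_a)$ lies in $K_{\alpha+1}(s)\subseteq K_\alpha(s)$, a contradiction.

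(b) Assume that player 1 owns $s$. Take $p\in L$ with $q=Q_{s,a}(p)\notin U(s)$, and suppose that $z\in U(s)$ does not cover $(s,a)$. Then, for some $\alpha<\lambda$,

$$Q_{s,a}(w)\succ_s z\quad\text{for all }w\in K_\alpha.\tag{2}$$

By continuity $q_1\ge z_1$. Since $U(s)$ is upward closed and does not contain $q$, we have $q_2<z_2$.

Let $\alpha\le\beta<\lambda$. Take any $w\in K_\beta$ close enough to $p$ that $q'=Q_{s,a}(w)$ satisfies $q'_2<z_2$. Then (2) forces the strict inequality $q'_1>z_1$. As $z\in U(s)$ and $\beta+1<\lambda$, some $z'\in K_{\beta+1}(s)$ has $z'_1<q'_1$.

Write $z'=\max_bQ_{s,b}(w_b)$ with $w_b\in K_\beta$. Replacing $w_a$ by $w$ changes this maximum to $q'$, so $q'\in K_{\beta+1}(s)$. Letting $w$ tend to $p$ gives $q\in\mathrm{cl}\,K_{\beta+1}(s)$. This holds for all such $\beta$, so $q\in L(s)$, a contradiction.

(c) Each $Q_{s,a}$ is monotone in every coordinate, so a safe action maps $U$ into $U(s)$. Fix $p\in L$ and cut the play off after $n$ steps, paying $p(t)$ if it is then in state $t$. By induction on $n$, the resulting payoff vector lies in $U(s)$. These vectors converge to the payoff of the profile, and $U(s)$ is closed. ∎

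**Theorem 1.** *Every two-player turn-based stopping game has a pure local SWNE.*

*Proof.* We show that the minimal counterexample $\mathsf G$ has a family of the kind excluded by Lemma 2.

Suppose first that some action is unsafe, and delete all unsafe actions. By Lemma 3(a) we obtain a smaller game, which has a pure local SWNE $\sigma$. Let $W(s)$ consist of the vectors $v^\sigma(\pi)$ for paths of the smaller game that end in $s$. Then $W\subseteq K_0$, and $W\subseteq U$ by Lemma 3(c). Condition 1 of Lemma 2 holds. Condition 2 holds for safe actions by the choice of $\sigma$, and for unsafe ones by Lemma 3(b).

We may therefore assume that all actions are safe, so that $K_0\subseteq U$. Let $\mu_i(s)$ be the infimum of coordinate $i$ over $K_0(s)$. Since $K_0\subseteq U$ and $L\subseteq\mathrm{cl}\,K_\alpha\subseteq\mathrm{cl}\,K_0$, it is also the infimum over $K_\alpha(s)$ for every $\alpha<\lambda$. Put

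$$r'(s,a)=Q_{s,a}(\mu)-\mu(s).$$

By (1), $\min_a r'_i(s,a)=0$ for both players $i$. If $i$ owns $s$, the infimum of coordinate $i$ over $K_1(s)$ is $\max_aQ_{s,a}(\mu)_i$. This equals $\mu_i(s)$, so $r'_i(s,a)=0$ for all $a$.

Replacing $r$ by $r'$ translates all payoff vectors at $s$ by $-\mu(s)$ and changes no comparison. So we may assume that $r=r'$ and $\mu=0$. We then have:

- every action pays zero to the player who chooses it and a non-negative amount to the other;
- every state has an action that pays zero to both;
- a vector that is positive in the coordinate of the owner of $s$ covers every $(s,a)$.

The last point holds because the owner's coordinate of $Q_{s,a}$ has infimum $0$ on each $K_\alpha$ with $\alpha<\lambda$.

Call an action a *gift* if it pays a positive amount, and *final* if it ends the play with probability 1. There are three cases.

*There are no gifts.* Then $W(s)=\{(0,0)\}$ satisfies both conditions.

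*Each player $i$ has a non-final gift $a_i$, in a state $s_i$.* Consider the following pure profile, which remembers a target $i\in\{1,2\}$. In $s\ne s_i$, it takes an action that reduces the graph distance to $s_i$ with positive probability. In $s_i$, it takes $a_i$ and changes target. From any state and target, both gifts are played with positive probability, so both payoffs are positive. Let $W(s)$ consist of the payoff vectors from $s$ for the two targets. Condition 1 holds, and these vectors cover every action.

*Neither of the above holds.* After exchanging the players if necessary, player 1 has a gift and all gifts of player 2, if any, are final. Delete the gifts of player 2. This leaves the graph unchanged and at least one action in each state.

Let $y(s)$ be the maximal expected reward of player 2 in the Markov decision process formed by all remaining actions. By strong connectivity, $y(s)>0$ for all $s$. Put $W(s)=\{(0,y(s))\}$. An optimal pure policy shows that $W\subseteq K_0$. The Bellman equation for $y$ gives condition 1, and also condition 2 in the states of player 1. In the states of player 2, the vector $(0,y(s))$ covers every action.

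Each case contradicts Lemma 2. ∎

The theorem fails if ties must instead be broken against the other player. Delete player 3 from the game of Proposition 1. An indifferent player 1 must again quit, since this gives player 2 the payoff $-4$, and the same contradiction follows.

## 5 Concurrent Games with Two Coalitions

We next show that existence is highly undecidable in a very restricted class of concurrent games.

**Definition 3 (Elementary game).** A game is *elementary* if it has two players, one state and rational rewards in $[-50,50]$, and all action pairs but one end the play with certainty. The remaining pair has reward $(0,0)$ and continues the play with probability $1/2$.

An elementary game has one path $\pi_n$ of each length $n$. Its local game depends only on the continuation payoff $v\in[-50,50]^2$, and we denote it by $\mathsf N(v)$. Let $F(v)$ be the set of SWNE values of $\mathsf N(v)$. An *orbit* is a sequence $v_0,v_1,\dots$ in $[-50,50]^2$ with

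$$v_n\in F(v_{n+1})\quad\text{for all }n.$$

By (F1), the orbits are exactly the sequences $(v^\sigma(\pi_n))_n$ for local SWNE $\sigma$. With NE values in place of SWNE values, we obtain the payoff sequences of subgame-perfect NE.

**Prescribing the NE values.** A *rule* is a pair of affine maps $\varphi_i\colon I_i\to[-10,10]$, for $i=1,2$. Here $I_1,I_2\subseteq[-10,10]$ are closed intervals, possibly single points, and all data are rational. The rule *applies* to $(x,y)\in I_1\times I_2$, and its *output* is then $(\varphi_1(x),\varphi_2(y))$.

Every non-empty finite union of closed bounded rectangles is the set of NE values of a bimatrix game [11]. We need to control how this set varies with a single entry of the game. As in [5], we use auxiliary actions to enforce constraints on the opponent's probabilities.

**Lemma 4.** *Given finitely many rules and a rational point $d\in[-10,10]^2$, one can compute an elementary game with the following property. For all $v\in[-50,50]^2$, the NE values of $\mathsf N(v)$ are exactly $d$ and the outputs of the rules that apply to $v$.*

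*Proof.* Let rule $j$ have maps $\varphi^j_i$ and intervals $I^j_i$. Both players have the actions $\mathit{go}$, $+$ and $-$. Player 2 also has a *rule action* $(j,\xi)$ for each $j$ and each endpoint $\xi$ of $I^j_1$. Player 1 has a rule action $(k,\eta)$ for each $k$ and each endpoint $\eta$ of $I^k_2$. The continuing pair is $(\mathit{go},\mathit{go})$.

The reward of player 1 is the sum of a *base* reward and a *bonus*, given below. Columns are actions of player 2.

| | $\mathit{go}$ | $(j,\xi)$ | $+$ or $-$ |
|---|---|---|---|
| base for $\mathit{go}$ | $0$ | $-\xi/2$ | $0$ |
| base for $(k,\eta)$ | $0$ | $0$ if $j=k$, otherwise $-1$ | $0$ |
| base for $+$ | $30$ | $-30$ | $1$ |
| base for $-$ | $-30$ | $30$ | $1$ |
| bonus | $0$ | $2\varphi^j_1(\xi)$ | $d_1-1$ |

The reward of player 2 is defined symmetrically. In $\mathsf N(x,y)$, the base utilities of $(\mathit{go},\mathit{go})$ become $(x/2,y/2)$. A bonus depends only on the opponent's action, so it does not affect best responses.

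Consider an NE in which player 2 plays $q$. Let $q_g$, $q_r$ and $q_\pm$ be the total probabilities of $\mathit{go}$, of the rule actions and of $\{+,-\}$. The better of $+$ and $-$ gives player 1 the base utility $30|q_g-q_r|+q_\pm\ge0$. A rule action gives at most $0$.

Suppose that player 1 uses a rule action with index $k$. Then both these quantities are zero. So $q_\pm=0$, $q_g=q_r=1/2$, and all rule actions used by player 2 have index $k$. In particular player 2 uses one, and by symmetry the same conclusions hold for player 1. Hence player 1 uses $\mathit{go}$, which must also have base utility $0$. This means that

$$x=\sum\nolimits_\xi 2q(k,\xi)\,\xi.$$

The weights $2q(k,\xi)$ sum to one, so $x\in I^k_1$. The utility of player 1 is its expected bonus, $\sum_\xi2q(k,\xi)\varphi^k_1(\xi)=\varphi^k_1(x)$. Likewise $y\in I^k_2$ and player 2 receives $\varphi^k_2(y)$. The case where player 2 uses a rule action is symmetric.

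Conversely, suppose that rule $k$ applies to $(x,y)$. Let each player put probability $1/2$ on $\mathit{go}$ and spread the rest over its actions of index $k$, so that the displayed equation and its counterpart for $y$ hold. Rule actions with other indices then have base utility $-1/2$, and all remaining actions have base utility $0$. This is an NE.

Finally, suppose that neither player uses a rule action. Then $+$ is strictly better than $\mathit{go}$, because $30q_g+q_\pm>25q_g\ge q_gx/2$. So both players use only $+$ and $-$. Every such profile is an NE with value $d$. ∎

**Simulating two stacks.** We store one stack in each player's payoff, following Moore's encoding of machines by piecewise affine maps [13]. Let $\Omega$ be the set of infinite binary words with infinitely many 1s. Binary expansion identifies $\Omega$ with $(0,1]$. Pushing a letter $b$ is the map $x\mapsto(x+b)/2$ on $(0,1]$. Popping $b$ is the map $x\mapsto2x-b$ on $(b/2,(b+1)/2]$.

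An *automaton* has finitely many control states and transitions, and a state $q_0$ with no incoming transition. It may be nondeterministic. Each transition $\tau$ pushes or pops a given letter on one of two stacks with contents in $\Omega$. It thus acts by an injective, coordinatewise affine map $f_\tau$ on a rectangle $D_\tau\subseteq(0,1]^2$ that lacks its left and bottom edges. A *configuration* is a control state together with a point of $(0,1]^2$.

The missing edges are the source of high undecidability. Rules have closed domains, so we will exclude these edges through the welfare selection.

**Lemma 5.** *From an automaton one can compute an elementary game $\mathsf G$ such that:*

*(a) every infinite run, from any configuration, gives an orbit, and every orbit has a tail that encodes an infinite run;*

*(b) a number $x>0$ is in $\mathit{Val}(\mathsf G)$ if and only if there is an infinite run from a configuration $(q_0,x,y)$;*

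*(c) if an NE value of $\mathsf N(v)$ is not in $F(v)$, then some member of $F(v)$ exceeds it by at least $2$ in both coordinates.*

*Proof.* Number the control states and transitions together as $\ell=1,\dots,M$. For $(x,y)\in[0,1]^2$, put

$$e(\ell,x,y)=(-5,-5)+\frac{(x+2\ell,\ y-2\ell)}{2M+1}.$$

The images for different $\ell$ are disjoint closed *squares* in $[-6,-4]^2$. The welfare of $e(\ell,x,y)$ does not depend on $\ell$.

Let $d=(-10,-10)$, $d^+=(-1,-1)$ and $c_t=(t-8,-8)$ for $0\le t\le1$. We apply Lemma 4 with this $d$ and the rules below. Here $\tau$ ranges over transitions, $q$ and $q'$ are its source and target, and $f_\tau$ is extended continuously to $\mathrm{cl}\,D_\tau$.

- **(R1)** $e(\tau,f_\tau(z))\mapsto e(q,z)$ for $z\in\mathrm{cl}\,D_\tau$.
- **(R2)** $e(q',z)\mapsto e(\tau,z)$ for $z\in[0,1]^2$.
- **(R3)** $e(\tau,f_\tau(z))\mapsto d^+$ for $z$ in either of the two closed edges that form $\mathrm{cl}\,D_\tau\setminus D_\tau$.
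- **(R4)** $e(q_0,x,y)\mapsto(x,0)$ for $x,y\in[0,1]$.
- **(R5)** $d\mapsto c_1$, $\ c_t\mapsto c_{t/2}$ for $0\le t\le1$, and $c_0\mapsto d^+$.

Every output exceeds $d$ by at least $2$ in both coordinates. So $d\in F(v)$ exactly when no rule applies to $v$.

Different outputs compete in only three situations. Several instances of (R2) may apply, in which case their outputs have equal welfare and all belong to $F(v)$. Where (R3) applies, $d^+$ displaces the output of (R1). At $v=c_0$, the output $d^+$ displaces $c_0$. In the last two situations the gain is at least $3$ in each coordinate. This proves (c).

Now consider an orbit. Each of its points is $d$ or an output, and none is $c_0$, since $c_0$ belongs to no $F(v)$. We have the following cases.

- If $v_n=c_t$, then $v_{n+1}$ is $c_{2t}$ or $d$. As $t>0$, the orbit reaches $d$ after finitely many steps.
- If $v_n=d$, then no rule applies to $v_{n+1}$. So $v_{n+1}$ is $d^+$, a point $(x,0)$, or a point of a square.
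- If $v_n$ is $d^+$ or $(x,0)$, then $v_{n+1}$ lies in a square.
- If $v_n=e(\tau,z)$, then $v_{n+1}=e(q',z)$, where $q'$ is the target of $\tau$.
- If $v_n=e(q,z)$, then $v_{n+1}=e(\tau,f_\tau(z))$ for some $\tau$ leaving $q$. By (R3), $z\in D_\tau$.

The orbit therefore enters the squares and from then on encodes an infinite run. Conversely, an infinite run through configurations $(p_k,z_k)$, using transitions $\tau_k$, gives the orbit

$$e(p_0,z_0),\ e(\tau_0,z_1),\ e(p_1,z_1),\ e(\tau_1,z_2),\ \dots$$

This proves (a). The only outputs with positive welfare are those of (R4), which gives (b). ∎

An orbit can start at any configuration, so we must prevent infinite runs that arise from badly initialised ones. We use programs of the form "repeat $P$ forever", with finitely many counters and two read-once tapes containing words of $\Omega$. The body $P$ is built from increments, decrements, reads, conditionals and an abort instruction. It may also contain loops "while $c>0$, decrement $c$ and do $P'$", where $P'$ does not change $c$.

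By induction on nesting depth, such a body terminates from every program point and all counter values. Bodies of this form compute all primitive recursive functions [12]. We let them clear their scratch counters before use.

**Lemma 6.** *From such a program one can compute an automaton with two properties. It has an infinite run from $(q_0,x,y)$ if and only if the program, started with zero counters, runs forever on the tapes $x$ and $y$. Moreover, every infinite run has a tail that simulates an infinite execution from the beginning of $P$, with some counter values and tapes.*

*Proof.* We represent counters $c_1,\dots,c_k$ and unread tapes $x,y$ by the stack contents $0^{c_1}1\cdots0^{c_k}1x$ and $y$. Every pair of words in $\Omega$ has exactly one such decomposition. From $q_0$, the automaton pushes $k$ ones on stack 1.

To reach counter $i$, it pushes a 1 on stack 1 and then moves letters to stack 2 until $i$ ones have been moved. It can now increment, decrement or test the counter at the top of stack 1. It then moves letters back until $i$ ones have been moved, and pops the extra 1. The same procedure with $i=k+1$ reads a letter of $x$. A letter of $y$ is read by popping stack 2. Aborting leads to a control state with no outgoing transition.

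Each procedure finishes or blocks from any configuration, because both stacks contain infinitely many 1s. An infinite run thus reaches the start of an instruction, after which the simulation is faithful. Since $P$ terminates from every program point, the run then reaches the beginning of $P$. ∎

**Theorem 2.**

*(a) For every stopping game $\mathsf G$ with rational data, $\mathit{Val}(\mathsf G)$ is $\Sigma^1_1$, uniformly in $\mathsf G$.*

*(b) From a definition of a $\Sigma^1_1$ set $X\subseteq(0,1]$, one can compute an elementary game $\mathsf G$ with $\mathit{Val}(\mathsf G)\cap(0,\infty)=X$. This game has a local SWNE if and only if $X\neq\varnothing$.*

*Proof.* (a) A profile $\sigma$ is a sequence of real numbers. Each $v^\sigma(\pi)$ is a limit of finite-horizon payoffs, and hence arithmetical in $\sigma$. Being an SWNE of an NFG is a first-order property over the reals. By effective quantifier elimination [16], it is a Boolean combination of polynomial inequalities. Being a local SWNE with welfare $x$ is therefore arithmetical in $(\sigma,x)$, and it remains to quantify over $\sigma$.

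(b) The identification of $(0,1]$ with $\Omega$ is arithmetical in both directions, so it preserves $\Sigma^1_1$ sets. Words $0^{n_0}10^{n_1}1\cdots$ of $\Omega$ also code the elements of $\mathbb N^{\mathbb N}$. Kleene's normal form theorem [14] therefore yields, effectively, a primitive recursive relation $R$ with

$$x\in X\iff\exists y\in\Omega\ \forall n\ R(x|_n,y|_n),$$

where $x|_n$ is the prefix of length $n$. We may assume that $R$ holds only for words of equal length, and that it is preserved when both are shortened to the same length.

Consider a program with two counters that hold finite words $u,u'$. Words are numbered bijectively, with $0$ for the empty word. The body reads a letter from each tape, appends these to $u$ and $u'$ respectively, and aborts unless $R(u,u')$ holds.

From zero counters, the program runs forever on $x$ and some $y$ exactly when $x\in X$. If it runs forever from arbitrary words $u,u'$ and tapes $x,y$, then $u'y$ witnesses that $ux\in X$. Lemmas 5 and 6 now give both claims. ∎

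**Corollary 1.** *Existence of a local SWNE in stopping games is $\Sigma^1_1$-complete, and hardness holds for elementary games. In addition, each of the following holds for some elementary game $\mathsf G$:*

1. *$\mathit{Val}(\mathsf G)$ is not a Borel set;*
2. *$\mathsf G$ has a local SWNE, but no hyperarithmetical one;*
3. *deciding, for a rational $x$, whether some local SWNE of $\mathsf G$ has welfare at least $x$ is $\Sigma^1_1$-hard under Turing reductions.*

*Proof.* We use three classical facts [14]: non-emptiness of $\Sigma^1_1$ sets is $\Sigma^1_1$-complete, some $\Sigma^1_1$ set is not Borel, and some non-empty $\Sigma^1_1$ set has no hyperarithmetical member. The first two give completeness and item 1.

For item 2, let $X$ be as in the third fact. The proof of Theorem 2 extracts a member $ux$ of $X$ from a payoff vector $v^\sigma(\pi_n)$ of any local SWNE $\sigma$. This member is arithmetical in $\sigma$, so $\sigma$ is not hyperarithmetical.

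For item 3, let $E$ be a $\Sigma^1_1$-complete set of positive integers and $c=\sum_{n\in E}4^{-n}$. The interval $X=(0,c)$ is $\Sigma^1_1$, since $x<c$ holds exactly when the sum over some finite subset of $E$ exceeds $x$. For rational $x>0$, the threshold question asks whether $x<c$. These answers determine the base-4 digits of $c$, and hence $E$. ∎

Hardness does not depend on maximising welfare exactly. If $X=\varnothing$, then Lemma 5(c) shows that every subgame-perfect NE, after some path, plays an NE that another NE of the same local game improves by at least $2$ for each player. Existence thus remains $\Sigma^1_1$-hard if the local NE need only be Pareto optimal among NE, or have welfare within $3$ of the best.

**Example 1.** Apply Lemma 4 with $d=(-1,-1)$ and the single rule $d\mapsto(0,0)$. Then $F(d)=\{(0,0)\}$, and $F(v)=\{d\}$ for all other $v$. Value iteration with SWNE selection alternates forever between these two values. The stopping assumption therefore does not give the convergence stated in Proposition 1 in the appendix of [10]. This agrees with the cycling found in [19].

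**Variants.** A profile has *finite memory* if its choices depend only on the current state and on the state of a deterministic finite automaton that reads the path.

**Theorem 3.** *Existence of a finite-memory local SWNE in stopping games is $\Sigma^0_1$-complete. Hardness holds for elementary games.*

*Proof.* For a fixed memory automaton, the probabilities and payoffs at the reachable pairs of game state and memory state are finitely many real unknowns. By (F1), existence is a first-order sentence over the reals, which is decidable [16]. Enumerating memory automata gives membership.

For hardness, take a Turing machine $T$. Let $P$ abort unless $T$ halts within $c$ steps, where $c$ is a counter whose value $P$ preserves. If $T$ does not halt, Lemmas 5 and 6 show that there is no local SWNE. If $T$ halts, an execution with large $c$ is infinite, reads no input and repeats a configuration. This gives a periodic orbit, and hence a periodic local SWNE. ∎

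Call a subgame-perfect NE a *uniform SWNE* if, after every path, its welfare is the greatest achieved by any subgame-perfect NE from the current state. Every uniform SWNE is a local SWNE, since otherwise a better NE of a local game could be substituted while keeping the continuations. Uniform SWNE can fail to exist even over a finite horizon [18]. The following is proved in Appendix A.

**Theorem 4.** *Existence of a uniform SWNE in stopping games is $\Pi^0_2$-complete. Hardness holds for elementary games.*

## 6 Conclusions

We have shown that the stopping assumption does not ensure that welfare can be optimised at every step of an exact equilibrium. It does so for turn-based games with two coalitions, but either a third coalition or concurrency destroys this guarantee. With concurrency, existence is $\Sigma^1_1$-complete. An exact, locally optimal semantics for infinite-horizon Nash formulae would therefore make model checking highly undecidable, even on a fixed game.

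The proof of Theorem 1 is non-constructive, and we do not know whether finite memory suffices there. Two further questions are whether existence is decidable for turn-based games with three coalitions, and whether local SWNE exist for almost all rewards, since our negative examples rely on exact ties.

## A Complexity of Uniform Optimality

We prove Theorem 4. The upper bound uses finite truncations, as in [8].

**Membership.** A *labelling* assigns to each path $\pi$ a tuple of mixed actions $\sigma(\pi)$ and a vector $v(\pi)\in[-C,C]^m$. It is *$n$-consistent* if, for all paths of length less than $n$, the tuple $\sigma(\pi)$ is an NE of $\mathsf N^v_\pi$ with value $v(\pi)$.

In the product topology, the sets of $n$-consistent labellings are compact and decreasing. They are non-empty by backward induction. By (F1) and (F2), their intersection consists of the subgame-perfect NE, labelled with their payoffs.

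Let $w_n(s)$ be the maximal welfare of $v(s)$ over $n$-consistent labellings. By compactness, $w_n(s)$ decreases to the maximal welfare $w(s)$ of a subgame-perfect NE from $s$. We claim that a uniform SWNE exists if and only if:

> for every $n\ge1$ there are $k\in\mathbb N$ and an $n$-consistent labelling in which every path of length less than $n$, ending in a state $s$, has welfare at least $w_k(s)-1/n$.

A uniform SWNE satisfies this condition when $k$ is large enough. Conversely, $w_k\ge w$ for all $k$, so any limit point of such labellings as $n\to\infty$ is a uniform SWNE.

For fixed $n$ and $k$, the condition concerns finitely many paths and is a first-order sentence over the reals. It is therefore decidable [16], and the problem is in $\Pi^0_2$.

**Hardness.** We reduce from the $\Pi^0_2$-complete problem of whether a Turing machine $T$ halts on every input $n\in\mathbb N$. We allow one further kind of automaton transition, a *test*, with $D_\tau=\{1/3\}\times(0,1]$ and $f_\tau$ the identity.

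From $q_0$, the automaton pushes a 1 on stack 2. It then moves any number of zeros from stack 1 to stack 2 and performs the test. Finally, it simulates $T$ on the number of zeros moved, using the standard two-stack simulation, and blocks if $T$ halts.

Apply Lemma 4 with $d=(-10,-10)$, the rules (R1) and (R2) for this automaton, and the two rules

$$e(q_0,x,1/3)\mapsto(x,0)\quad\text{for }x\in[0,1],\qquad\qquad(0,0)\mapsto(0,0).$$

A subgame-perfect NE with welfare $x>0$ has a payoff sequence that starts with $(x,0)$. The rest of the sequence encodes an infinite run from $(q_0,x,1/3)$ in which each $D_\tau$ is replaced by its closure. Conversely, every such run gives a subgame-perfect NE with welfare $x$.

A positive number can be doubled only finitely often within $[0,1]$. The run must therefore pass the test, so $x=2^{-n}/3$, where $n$ is the number of zeros moved. The stack contents are then never dyadic rationals, so taking closures makes no difference. Hence the positive welfares of subgame-perfect NE are exactly

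$$\{\,2^{-n}/3\mid T\text{ does not halt on }n\,\}.$$

If $T$ halts on every input, the constant payoff sequence $(0,0)$ has maximal welfare and gives a uniform SWNE. Otherwise the maximal welfare is positive. But every subgame-perfect NE with positive welfare has negative welfare after one step, in the same state, so no uniform SWNE exists. ∎
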